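\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{nota}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inprob}{\overset{\mathbb{P}}{\longrightarrow}}

\title{A short proof of existence and consistency of the weighted maximum
likelihood estimator for extreme quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme conditional quantiles can be estimated by fitting a generalized extreme
value (GEV) distribution to block maxima, with a likelihood weighted by a random
forest. We give a short, self-contained proof of the existence and consistency
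theorem of Vidagbandji, Berred, Bertelle and Amanton for this estimator. Since
GEV densities are unimodal, one elementary inequality controls the Hellinger
error of the fit through the uniform error of the weighted empirical
distribution function. It replaces the covering of the parameter space, the
semicontinuity argument and the law of large numbers for the log-likelihood, and
it makes several hypotheses unnecessary. The estimator maximizes the likelihood
over a compact set, and is an unconstrained local maximum with probability
tending to one. An example shows that this last property need not hold almost
surely for all large sample sizes.
\end{abstract}

\section{Introduction}

Extreme quantile regression concerns quantiles of a response $Y$, given a
covariate $X=x$, at levels so high that few observations exceed them. One way to
reach these levels is to fit a GEV distribution to block maxima, giving more
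weight to the maxima whose covariates resemble $x$. \citet{V25} take the weights
from a generalized random forest \citep{ATW}, as \citet{GTE} do for threshold
exceedances. Existence and consistency of the resulting weighted maximum
likelihood estimator (MLE) form Theorem~1 of \citet{V26}, a paper that we call
VBBA below.

The support of a GEV distribution moves with its parameter, so the
log-likelihood may be $-\infty$ arbitrarily close to the true value. Earlier work
meets this difficulty in two main ways. The first is the method of \citet{Wald},
which covers a compact parameter set by small balls and bounds the likelihood on
each of them. \citet{D15} adapted it to block maxima (see also \citealp{BS17}),
and VBBA extend his argument to forest weights. The second studies the
likelihood equations. It has been used for the Fr\'echet family \citep{BS18}
and, under a second-order condition, for shape parameters above $-1/2$
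\citep{DF}. A different method is available in shape-constrained density
estimation. \citet[Lemmas~1--2 and Theorem~3.1]{PWM} prove Hellinger consistency
of maximum likelihood in classes of unimodal densities by bounding the
log-density from below and then using uniform convergence of the empirical
distribution function.

Our contribution is to show that this last idea gives a much shorter proof of
the theorem of VBBA. The key inequality, Lemma~\ref{lem:ineq}, is a
deterministic variant of the argument of \citet{PWM}. Their argument invokes the
strong law of large numbers for the true log-density. Our variant needs only a
bound on its second moment, which VBBA assume. The semicontinuity lemma of VBBA
(Lemma~4), their law of large numbers for the log-likelihood (Lemmas~5 and~6)
and their covering argument (Proposition~1, with the two lemmas it takes from
\citealp{D15}) are then no longer needed. The only probabilistic work left is to
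bound the bias and variance of an average of indicators, as in \citet{Stone} and
\citet{M06}. The parameters are finally read off from three quantiles, in the
manner of \citet{Pickands}.

Section~\ref{sec:method} describes the estimator. Section~\ref{sec:main} states
the theorem and explains the exact sense of its existence assertion.
Section~\ref{sec:proofs} contains the whole proof, and
Section~\ref{sec:conclusion} concludes. The Appendix gives a counterexample to a
stronger reading of existence; the proof of the theorem does not use it.

\section{Estimation method}\label{sec:method}

Throughout, $x\in\mathcal X\subset\R^p$ is fixed, and dependence on $x$ is mostly
left out of the notation.

\subsection{Generalized random forest weights}

Consider a forest grown on i.i.d.\ pairs $(X_k,Z_k)\in\mathcal X\times\R$,
$1\le k\le n$. As in VBBA (Appendix~A), the number $B$ of trees is fixed. Let
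$R_b$ be the leaf of tree $b$ that contains $x$, and let $I_b\neq\emptyset$ index
the observations used for estimation in that leaf, so that $X_k\in R_b$ for
$k\in I_b$. The weights are
\begin{equation}\label{eq:weights}
w_k=\frac1B\sum_{b=1}^B\frac{\mathbf 1_{\{k\in I_b\}}}{|I_b|},
\qquad\text{so that}\quad \sum_{k=1}^n w_k=1 .
\end{equation}
The forest is \emph{honest} if no tree uses the responses of its estimation
sample to place its splits \citep[Definition~2]{WA}. Let $\mathcal F_b$ be
generated by all the covariates, the auxiliary randomness of tree $b$ and the
responses used for its splits. For an honest forest, $R_b$ and $I_b$ are
$\mathcal F_b$-measurable and, given $\mathcal F_b$, the $Z_k$ with $k\in I_b$
are independent, each following its conditional law given $X_k$.

\subsection{Weighted likelihood based on block maxima}

Divide $nm$ independent copies of $(X,Y)$ into $n$ blocks of size $m=m(n)$. From
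now on, $Z_k$ is the largest response in block $k$ and $X_k$ is the covariate
observed with it. We write $F_m(\cdot\mid x')$ for the conditional distribution
function of $Z_k$ given $X_k=x'$.

For $\theta=(\mu,\sigma,\xi)$ in $\Theta=\R\times(0,\infty)\times(-1,\infty)$,
the GEV distribution function and density are
\begin{equation}\label{eq:gev}
G_\theta(z)=e^{-v},\qquad g_\theta(z)=\sigma^{-1}v^{1+\xi}e^{-v},\qquad
v=\Big(1+\xi\,\frac{z-\mu}{\sigma}\Big)_+^{-1/\xi}\in[0,\infty],
\end{equation}
where $v=e^{-(z-\mu)/\sigma}$ if $\xi=0$. Since $\xi>-1$, the function
$v^{1+\xi}e^{-v}$ vanishes at $0$ and $\infty$, increases up to $v=1+\xi$ and
then decreases. Also, $v$ is monotone in $z$ and continuous in $\theta$. It
follows that $g_\theta(z)$ is continuous in $\theta$, that
\begin{equation}\label{eq:bound}
g_\theta\le\sigma^{-1}\big((1+\xi)/e\big)^{1+\xi},
\end{equation}
and that $g_\theta$ is \emph{unimodal}: every set $\{g_\theta\ge y\}$ is an
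interval, possibly empty.

Put $\ell_\theta=\log g_\theta$. The weighted log-likelihood is
\[
L_n(\theta)=\sum_{k:\,w_k>0}w_k\,\ell_\theta(Z_k)\in[-\infty,\infty).
\]
Following definition~(12) of VBBA, a \emph{local MLE} is a maximizer of $L_n$
over a given subset of $\Theta$. We use the same subset as their proof does; it
is specified in Theorem~\ref{theo:main}. The quantile of the block maximum at
level $\tau$ is then estimated by $G_{\hat\theta_n}^{-1}(\tau)$, where
$\hat\theta_n$ is the local MLE.

\section{Main results}\label{sec:main}

We list only those hypotheses of VBBA that the proof needs, and keep their
numbering.

\begin{assump}\label{a:domain}
There are $a_m>0$, $b_m\in\R$ and $\theta_0=(0,1,\xi_0)$ such that
$F_m(a_mz+b_m\mid x)\to G_{\theta_0}(z)$ for every $z\in\R$ as $m\to\infty$.
\end{assump}

\begin{rem}
This is relation~(9) of VBBA. They obtain it from a domain of attraction
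condition on the law $F_x$ of $Y$ given $X=x$, together with the identification
$F_m(\cdot\mid x)=F_x^m$ that is part of their model (their Remark~1). Only the
limit is used here.
\end{rem}

\begin{assump}\label{a:diam}
For each tree $b$, $\diam(R_b):=\sup_{x'\in R_b}\|x'-x\|_2\inprob0$ as
$n\to\infty$.
\end{assump}

\begin{assump}\label{a:weights}
The forest is honest and $\max_k w_k\le s/n$, where the subsample size $s$
satisfies $s/n\to0$.
\end{assump}

\begin{assump}\label{a:reg}
There is $L>0$ such that
$\sup_y|F_m(y\mid x')-F_m(y\mid x)|\le L\|x'-x\|_2$ for all $x'\in\mathcal X$
and all large $m$. There is $C>0$ such that, for all $m$ and $k$,
\begin{equation}\tag{H}\label{eq:H}
\E\Big[\ell_{\theta_0}\Big(\frac{Z_k-b_m}{a_m}\Big)^2\,\Big|\,X_k\Big]\le C .
\end{equation}
\end{assump}

By an \emph{unconstrained local maximum} we mean a point of $\Theta$ at which
the log-likelihood is finite and at least as large as at all nearby points of
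$\Theta$.

\begin{theo}[Existence and consistency]\label{theo:main}
Suppose that Assumptions~\ref{a:domain}--\ref{a:reg} hold with $\xi_0>-1$ and
that $m(n)\to\infty$. Let $K\subset\Theta$ be any compact neighborhood of
$\theta_0$, and let
$\Theta_n=\{(a_m\mu+b_m,a_m\sigma,\xi):(\mu,\sigma,\xi)\in K\}$. There are
estimators $\hat\theta_n=(\hat\mu_n,\hat\sigma_n,\hat\xi_n)$ such that
\begin{equation}\label{eq:exist}
\mathbb P\big[\hat\theta_n\text{ is a local MLE, over $\Theta_n$, for all }
n\ge1\big]=1
\end{equation}
and, as $n\to\infty$,
\begin{equation}\label{eq:consist}
\hat\xi_n\inprob\xi_0,\qquad \frac{\hat\mu_n-b_m}{a_m}\inprob0,\qquad
\frac{\hat\sigma_n}{a_m}\inprob1 .
\end{equation}
Moreover,
\begin{equation}\label{eq:interior}
\mathbb P\big[\hat\theta_n\text{ is an unconstrained local maximum of }L_n\big]
\longrightarrow1 .
\end{equation}
\end{theo}

Statements \eqref{eq:exist} and \eqref{eq:consist} are conclusions (13) and (14)
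of Theorem~1 of VBBA, for the same estimator and with their integer $N$ equal to
$1$. As in that paper, $\Theta_n$ depends on the unknown normalization. We do
not need compactness of $\mathcal X$, a density for $X_k$, strict monotonicity
of $F_m$, equicontinuity of the conditional mean log-likelihood, or the
condition $m/\log n\to\infty$. \citet{D15} uses the last condition to control
the tails of the log-likelihood, which \eqref{eq:H} does here.

The existence assertion could also be read with ``local MLE'' meaning
``unconstrained local maximum''. That is the definition of \citet{D15}, and VBBA
use it in their Lemma~1 and at the end of their proof. They deduce there, from
convergence in probability, that the maximizer is interior for all large $n$.
This step justifies \eqref{eq:interior} but not an almost sure statement. In
fact the almost sure statement is false under this reading, for every choice of
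estimators and even if $N$ is random.

\begin{prop}\label{prop:counter}
There are a distribution of $(X,Y)$, a point $x$ and a sequence of forests
satisfying all the hypotheses of Theorem~1 of VBBA such that, almost surely,
there are infinitely many $n$ for which $L_n$ has no unconstrained local
maximum.
\end{prop}

This is proved in Appendix~\ref{app:counter}.

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{theo:main} uses two lemmas, one about the forest and
one about unimodal densities.

\begin{nota}
Let $P_n=\sum_kw_k\delta_{(Z_k-b_m)/a_m}$, let $\mathbb F_n$ be its distribution
function, and put $D_n=\sup_t|\mathbb F_n(t)-G_{\theta_0}(t)|$. We write
$P[f]=\int f\,dP$ and $a\wedge b=\min(a,b)$. The Hellinger distance $h$ between
densities $g,g_0$ is defined by
$h^2(g,g_0)=\int(\sqrt g-\sqrt{g_0})^2=2-2\int\sqrt{gg_0}$. By the
Cauchy--Schwarz inequality, their distribution functions satisfy
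\begin{equation}\label{eq:CS}
\sup_t|G(t)-G_0(t)|\le\tfrac12\int|g-g_0|\le h(g,g_0).
\end{equation}
\end{nota}

\begin{lem}\label{lem:forest}
Under the hypotheses of Theorem~\ref{theo:main},
$\E P_n[\ell_{\theta_0}^2]\le C$ and $D_n\inprob0$.
\end{lem}

\begin{proof}
By \eqref{eq:weights}, $P_n$ is the average over $b$ of the empirical measures
of the normalized maxima indexed by $I_b$. Conditioning the $b$th term on
$\mathcal F_b$ and applying \eqref{eq:H} gives the first claim.

Fix $t$ and put $y=a_mt+b_m$. Given $\mathcal F_b$, the average
$|I_b|^{-1}\sum_{k\in I_b}\mathbf 1_{\{Z_k\le y\}}$ has variance at most
$1/|I_b|\le B\max_kw_k\le Bs/n$. For large $n$, its conditional mean is within
$1\wedge L\diam(R_b)$ of $F_m(y\mid x)$. Averaging over $b$, we get
\[
\E|\mathbb F_n(t)-G_{\theta_0}(t)|\le\sqrt{\frac{Bs}{n}}
+\frac1B\sum_{b=1}^B\E\big[1\wedge L\diam(R_b)\big]
+|F_m(y\mid x)-G_{\theta_0}(t)| .
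\]
The three terms tend to $0$ by Assumptions~\ref{a:weights}, \ref{a:diam} and
\ref{a:domain}. For any integer $J\ge2$ and $t_j=G_{\theta_0}^{-1}(j/J)$,
monotonicity gives
$D_n\le1/J+\max_{0<j<J}|\mathbb F_n(t_j)-G_{\theta_0}(t_j)|$. Hence
$D_n\inprob0$.
\end{proof}

\begin{lem}\label{lem:ineq}
Let $g,g_0$ be unimodal densities on $\R$, both bounded by $e^c$, and let $G_0$
be the law with density $g_0$. Let $P$ be a probability measure whose
distribution function is everywhere within $D$ of that of $G_0$, and suppose
that $V=P[(c-\log g_0)^2]<\infty$. If $P[\log g]\ge P[\log g_0]$, then
\[
h^2(g,g_0)\le4D+2\sqrt{DV}.
\]
\end{lem}

\begin{proof}
The functions $u=c-\log g$ and $u_0=c-\log g_0$ take values in $[0,\infty]$, and
$P[u]\le P[u_0]$. Each set $\{u\le t\}$ is an interval, so
$|P(u>t)-G_0(u>t)|\le2D$. Integrating over $0<t<T$ gives
\begin{equation}\label{eq:layer}
\big|P[u\wedge T]-G_0[u\wedge T]\big|\le2DT\qquad\text{for all }T>0,
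\end{equation}
and the same holds for $u_0$. Since $2(1-e^{-y/2})\le y\wedge2$, wherever
$g_0>0$ we have
\[
2\big(1-\sqrt{g/g_0}\big)\le(u-u_0)\wedge2\le\big(u\wedge(T+2)\big)-(u_0\wedge T).
\]
Integrate against $G_0$, then use \eqref{eq:layer} and $P[u]\le P[u_0]$:
\begin{align*}
h^2(g,g_0)&\le G_0[u\wedge(T+2)]-G_0[u_0\wedge T]\\
&\le P[u]-P[u_0\wedge T]+4D(T+1)\\
&\le P[(u_0-T)_+]+4D(T+1).
\end{align*}
As $(u_0-T)_+\le u_0^2/(4T)$, the last line is at most $V/(4T)+4DT+4D$. Take the
infimum over $T>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:main}}]
The map $\theta\mapsto P_n[\ell_\theta]\in[-\infty,\infty)$ is continuous, so it
has a maximizer $\tilde\theta_n=(\tilde\mu_n,\tilde\sigma_n,\tilde\xi_n)$ on
$K$. Take the lexicographically smallest, which is a measurable choice. By
\eqref{eq:gev},
\[
L_n(a_m\mu+b_m,a_m\sigma,\xi)=P_n[\ell_{(\mu,\sigma,\xi)}]-\log a_m .
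\]
Thus $\hat\theta_n=(a_m\tilde\mu_n+b_m,a_m\tilde\sigma_n,\tilde\xi_n)$ satisfies
\eqref{eq:exist}, and \eqref{eq:consist} says that
$\tilde\theta_n\inprob\theta_0$.

By \eqref{eq:bound}, there is $c$ with $g_\theta\le e^c$ for all $\theta\in K$.
By Lemma~\ref{lem:forest}, $D_n\inprob0$ and
$V_n=P_n[(c-\ell_{\theta_0})^2]$ has expectation at most $2c^2+2C$. Since
$P_n[\ell_{\tilde\theta_n}]\ge P_n[\ell_{\theta_0}]$, Lemma~\ref{lem:ineq} and
\eqref{eq:CS} give
\begin{equation}\label{eq:key}
\sup_t|G_{\tilde\theta_n}(t)-G_{\theta_0}(t)|^2\le4D_n+2\sqrt{D_nV_n}\inprob0 .
\end{equation}

For $j=-1,0,1$, the quantile of $G_\theta$ at level $\tau_j=\exp(-e^{-j})$ is
$q_j(\theta)=\mu+\sigma\int_0^je^{\xi y}\,dy$. Taking $t=q_j(\tilde\theta_n)$ in
\eqref{eq:key} shows that $G_{\theta_0}(q_j(\tilde\theta_n))\inprob\tau_j$. As
$G_{\theta_0}$ is strictly increasing near $q_j(\theta_0)$, it follows that
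$q_j(\tilde\theta_n)\inprob q_j(\theta_0)$. The parameter is a continuous
function of these three quantiles:
\[
\mu=q_0,\qquad \xi=\log\frac{q_1-q_0}{q_0-q_{-1}},\qquad
\sigma=\frac{q_1-q_0}{\int_0^1e^{\xi y}\,dy}.
\]
Hence $\tilde\theta_n\inprob\theta_0$, which is \eqref{eq:consist}. In
particular, $\tilde\theta_n$ is interior to $K$ with probability tending to one.
Since $P_n[\ell_{\tilde\theta_n}]\ge P_n[\ell_{\theta_0}]>-\infty$ almost
surely, this proves \eqref{eq:interior}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Consistency of the weighted GEV likelihood estimator follows from unimodality
and two facts about the weighted sample: its distribution function converges,
and $P_n[\ell_{\theta_0}^2]$ is bounded in probability. The forest enters only
through Lemma~\ref{lem:forest}, so the proof applies to any probability weights
with these two properties. Because $G_\theta^{-1}(\tau)$ is continuous in
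$\theta$, it also gives
$(G_{\hat\theta_n}^{-1}(\tau)-b_m)/a_m\inprob G_{\theta_0}^{-1}(\tau)$ for fixed
$\tau\in(0,1)$, which is Corollary~1 of VBBA. The main restriction that remains
is \eqref{eq:H}, which forces the normalized maxima to lie in the support of the
limit law. We have not tried to remove it.

\appendix
\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

It is known that the MLE may fail to exist in finite samples from the
three-parameter Weibull family; see, for example, \citet{Tz}. We need a version
of this fact for all of $\Theta$. Call a nonconstant sample
\emph{$\varepsilon$-clustered} if every value except the smallest lies within
$\varepsilon$ times the sample range of the largest.

\begin{lem}\label{lem:none}
For every $\nu\ge2$ there is $\varepsilon_\nu\in(0,1)$ such that, for every
$\varepsilon_\nu$-clustered sample $z_1,\dots,z_\nu$, the function
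$\Lambda(\theta)=\nu^{-1}\sum_i\ell_\theta(z_i)$ has no unconstrained local
maximum in $\Theta$.
\end{lem}

\begin{proof}
Take an $\varepsilon$-clustered sample. By a change of location and scale, we
may assume that $z_1=0$, $z_\nu=1$ and $z_i\in[1-\varepsilon,1]$ for $i\ge2$.
Where $\Lambda$ is finite, define $t_i$ by
$z_i=\mu+\sigma\int_0^{t_i}e^{\xi y}\,dy$, so that
$\ell_\theta(z_i)=-\log\sigma-(1+\xi)t_i-e^{-t_i}$. Use the coordinates
$\alpha=t_1$, $d=t_\nu-t_1$ and $r=\xi d$. They range over the open set
$\{d>0,\ r>-d\}$ and determine $\theta$ continuously, through
\[
\xi=\frac rd,\qquad \frac1\sigma=d\,e^{\xi\alpha+A(r)},\qquad
\mu=-\sigma\int_0^\alpha e^{\xi y}\,dy,\qquad
\text{where } A(r)=\log\int_0^1e^{ry}\,dy .
\]
In these coordinates $t_i=\alpha+d\,\varphi_i(r)$, where
\[
\varphi_i(r)=\frac{\log(1-z_i+z_ie^r)}{r}=1-\int_0^1\pi_i(ry)\,dy,\qquad
\pi_i(r)=\frac{1-z_i}{1-z_i+z_ie^r},
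\]
the integral formula being valid also at $r=0$. In particular $\varphi_1=0$.
Substitution gives
\[
\Lambda=\log d+A(r)-\frac1\nu\sum_{i=1}^\nu\big(r\varphi_i(r)+t_i+e^{-t_i}\big).
\]

Suppose that $(\alpha,d,r)$ is a local maximum. Differentiating
$\lambda\mapsto\Lambda(\lambda\alpha,\lambda d,r)$ at $\lambda=1$ gives
$\sum_it_i(1-e^{-t_i})=\nu$. Since $t(1-e^{-t})\ge(|t|-1)_+$, we have
$|t_i|\le\nu+1$ for all $i$. Hence $d\le\kappa:=2\nu+2$ and $r>-\kappa$.

For $i\ge2$ we have $0\le\pi_i\le\varepsilon e^\kappa$ on $[-\kappa,\infty)$.
Also $\pi_i\le1$ and $\pi_i'=-\pi_i(1-\pi_i)$, so $|\pi_i'|,|\pi_i''|\le\pi_i$.
Thus $\varphi_i'$, $\varphi_i''$, $(r\varphi_i)'-1=-\pi_i$ and $(r\varphi_i)''$
are all $O(\varepsilon)$, with constants depending only on $\nu$. As $d$ and the
$t_i$ are bounded, at the local maximum we obtain
\[
0=\partial_r\Lambda=A'(r)-(1-1/\nu)+O(\varepsilon),\qquad
0\ge\partial_r^2\Lambda=A''(r)+O(\varepsilon).
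\]
Now $A'(r)$ and $A''(r)$ are the mean and variance of the density proportional
to $e^{ry}$ on $[0,1]$. So $A''>0$, and $A'(r)\to1$ as $r\to\infty$. For small
$\varepsilon$, the first relation gives $A'(r)\le1-1/(2\nu)$, which together
with $r>-\kappa$ confines $r$ to a compact interval depending only on $\nu$. On
that interval $A''$ has a positive minimum. This contradicts the second relation
if $\varepsilon$ is small enough.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
Let $X$ be uniform on $[0,1]$, let $Y$ be standard Gumbel and independent of
$X$, and take $x=0$ and $m(n)=n$. Stage $n$ uses the first $n^2$ terms of one
i.i.d.\ sequence, cut into consecutive blocks. With $a_m=1$ and $b_m=\log m$,
the normalized maxima are standard Gumbel and independent of the $X_k$, which
are uniform. Hence $\xi_0=0$, and Assumptions~1 and~4 and Remark~1 of VBBA hold
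in full.

Let $p_\nu>0$ be the probability that $\nu$ independent standard Gumbel
variables are $\varepsilon_\nu$-clustered, and put $n_j=2^{2^j}$ for $j\ge2$.
For $n\ge16$, choose nondecreasing integers $2\le\nu_n\le n^{1/4}$ that tend to
infinity so slowly that $\sum_jp_{\nu_{n_j}}=\infty$. It suffices to keep each
value $\nu$ for at least $1/p_\nu$ of the indices $n_j$.

At stage $n$, grow one tree on a uniformly random subsample of size
$s=\lceil n/\nu_n\rceil$, drawn independently of everything else. Using the
covariates only, cut $[0,1]$ into intervals holding $\nu_n$ subsample points
each, except that the last holds between $\nu_n$ and $2\nu_n-1$. This tree is
honest, its weights are at most $1/\nu_n\le s/n$, and $s\to\infty$, $s/n\to0$.
Each leaf has empirical mass at most $2\nu_n/s\to0$, so the largest leaf length
tends to $0$ in probability by the Glivenko--Cantelli theorem. Thus
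Assumptions~2 and~3 of VBBA hold too.

Let $E_j$ be the event that, at stage $n=n_j$, the subsample omits the first
block and the $\nu_n$ maxima in the leaf of $0$ are
$\varepsilon_{\nu_n}$-clustered. Then
$\mathbb P(E_j)=(1-s/n)p_{\nu_n}\ge p_{\nu_n}/2$. The event $E_j$ depends only
on that subsample draw and on the observations with indices in
$(n_j,n_j^2]=(n_j,n_{j+1}]$, so the $E_j$ are independent. By the second
Borel--Cantelli lemma, almost surely infinitely many of them occur. On $E_j$,
Lemma~\ref{lem:none} shows that $L_{n_j}$ has no unconstrained local maximum.
\end{proof}

\end{document}
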